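\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}\hspace{1mm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\KL}{\mathrm{D_{KL}}}
\newcommand{\TV}{\mathrm{D_{TV}}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\ec}{\epsilon_{\mathrm{complete}}}
\newcommand{\egb}{\epsilon_{gb}}
\newcommand{\av}[1]{\langle #1\rangle_s}

\title{A Short Proof of Safe Policy Improvement\\ for Supported Trust Region Optimization}
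\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An offline reinforcement learning agent must improve its policy using an inaccurate critic. For Supported Trust Region optimization (STR), \citet{mao2023} bound the loss that one update can cause. Their proof controls the change in the state distribution and pays a penalty for it. We give a short, self-contained proof that never compares the state distributions of the two policies. It applies $\log x\le x-1$ twice, once along trajectories and once at a single state. The resulting bound is stronger: the distribution-shift penalty disappears, the critic-error term is halved, and the step size may be as large as $1$ instead of $0.48$. We also derive the strict improvement theorem for an exact critic in a few lines, without convex optimization.
\end{abstract}

\section{Introduction}

In offline Reinforcement Learning (RL), a new policy cannot be tried out before it is adopted. It is therefore important to know how much a single update can reduce the return when the $Q$-function has been estimated from limited data.

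Supported Trust Region optimization (STR) \citep{mao2023} starts at the behavior policy and repeatedly reweights the current policy by its exponentiated estimated advantage. It has two guarantees. With an exact $Q$, each step improves the policy until it is optimal within the behavior support (their Theorem 4.6). With a fitted $Q$, each step gains a multiple of the KL divergence between consecutive policies, up to explicit error terms (their Theorem 4.11). The second result, \emph{safe policy improvement}, takes most of the work. Its proof combines the occupancy perturbation bound of \citet{achiam2017}, a total variation estimate, an advantage error lemma, the optimality of the update, and an analysis of the critic that imports a least-squares theorem.

In this paper, we reprove both guarantees from the definitions. For safe improvement we begin with a known consequence of $\log x\le x-1$, the logarithmic lower bound on the return of \citet{ghosh2020}. Our observation is that, for the STR update, a second use of $\log x\le x-1$ turns this lower bound into the required KL gain, with exactly the required coefficient. What remains is the error of the critic, which we bound by one exponential moment and one unrolled recursion.

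The shorter argument also gives a better bound, because the distribution-shift penalty never arises. No result from the RL literature is used without proof.

\section{Preliminaries}

\mypar{RL.}
Consider a Markov decision process with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, rewards $R(s,a)\in[0,R_{\max}]$, discount $\gamma\in[0,1)$ and initial law $d_0$. Put $\Vmax=R_{\max}/(1-\gamma)$. A policy $\pi$ has return $\eta(\pi)=\E_\pi\sum_{t\ge0}\gamma^tr_t$, where $r_t=R(s_t,a_t)$. Its value functions $V^\pi,Q^\pi$ take values in $[0,\Vmax]$, and $A^\pi=Q^\pi-V^\pi$. We write
\[
f(s,\pi)=\E_{a\sim\pi(\cdot|s)}f(s,a),\qquad
(P^\pi f)(s,a)=\E_{s'\sim P(\cdot|s,a)}f(s',\pi),\qquad
\Tcal^\pi f=R+\gamma P^\pi f,
\]
so that $Q^\pi=\Tcal^\pi Q^\pi$. Let $\rho^\pi_t$ be the law of $(s_t,a_t)$ under $\pi$, let $\rho^\pi=(1-\gamma)\sum_t\gamma^t\rho^\pi_t$, and let $d^\pi$ be its state marginal. The $L^p(\nu)$ norm is $\|\cdot\|_{p,\nu}$.

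\mypar{Offline RL.}
The dataset $\Dcal$ consists of $n$ independent transitions with $(s,a)\sim\rho^\beta$ and $s'\sim P(\cdot|s,a)$, where $\beta$ is the behavior policy. Let $\Fcal$ be a finite class of functions $\mathcal S\times\mathcal A\to[0,\Vmax]$. Given a policy $\pi$ and any $f_0\in\Fcal$, Fitted Q Evaluation (FQE) computes
\[
f_k\in\arg\min_{f\in\Fcal}\sum_{(s,a,s')\in\Dcal}\bigl(f(s,a)-R(s,a)-\gamma f_{k-1}(s',\pi)\bigr)^2,\qquad k=1,\dots,K.
\]

\mypar{The STR update.}
Write $\av{\,\cdot\,}$ for the average over $a\sim\pi(\cdot|s)$, where $\pi$ is the current policy. Given a critic $f$ and a temperature $\lambda>0$, which may depend on the state, the next policy is
\begin{equation}\label{eq:update}
\pi'(a|s)=w(s,a)\,\pi(a|s),\qquad w(s,a)=\frac{e^{f(s,a)/\lambda}}{\av{e^{f/\lambda}}}.
\end{equation}
Using the estimated advantage $f(s,a)-f(s,\pi)$ in place of $f$ gives the same $w$. We have $w>0$, $\av{w}=1$ and $\KL(\pi'\|\pi)[s]=\av{w\log w}$. Since $f-\lambda\log w$ does not depend on the action,
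\begin{equation}\label{eq:identity}
\av{(w-1)f}=\lambda\av{(w-1)\log w}.
\end{equation}

\section{A Unified View of Prior Improvement Bounds}

Prior bounds can be compared through the ratio $w$. The performance difference lemma \citep{kakade2002} states that
\[
(1-\gamma)\bigl(\eta(\pi')-\eta(\pi)\bigr)=\E_{s\sim d^{\pi'}}\av{(w-1)Q^\pi}.
\]
Here the states come from the new policy, whereas the critic is controlled under the old one. Trust region analyses \citep{schulman2015,achiam2017} therefore estimate $d^{\pi'}-d^\pi$. With $\epsilon^{\pi'}=\sup_s|A^\pi(s,\pi')|$, the version used by \citet{mao2023} is
\[
(1-\gamma)\bigl(\eta(\pi')-\eta(\pi)\bigr)\ge\E_{\rho^\pi}[(w-1)Q^\pi]-\frac{2\gamma\epsilon^{\pi'}}{1-\gamma}\,\E_{s\sim d^\pi}\TV(\pi'\|\pi)[s].
\]
If $w-1$ is replaced by $\log w$, no correction term is needed \citep[Proposition 6]{ghosh2020}:
\begin{equation}\label{eq:minorant}
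(1-\gamma)\bigl(\eta(\pi')-\eta(\pi)\bigr)\ge\E_{\rho^\pi}[Q^\pi\log w].
\end{equation}
This surrogate is smaller than the linear one, and the STR update does not in general maximize it. We will show that it is nevertheless large enough. Table~\ref{tab:compare} compares the two resulting proofs, and Appendix~\ref{app:related} discusses the literature further.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of safe policy improvement.}
\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
Step & \citet{mao2023} & This paper\\
\midrule
Return to surrogate & occupancy perturbation bound (cited) & $\log x\le x-1$ on trajectories\\
Surrogate to KL gain & optimality in a penalized problem & $\log x\le x-1$ at one state\\
Distribution-shift penalty & total variation estimate & does not arise\\
Effect of critic error & advantage error lemma & $|\log w|\le\alpha$\\
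Regression error & least-squares theorem (cited) & one exponential moment\\
Error propagation & recursion on time-indexed norms & one unrolled identity\\
\bottomrule
\end{tabular}
\end{table}

\section{Strict and Safe Policy Improvement for STR}

We now state the two guarantees. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Improvement with a tabular $Q$}

In this subsection $\mathcal S$ and $\mathcal A$ are finite.

\begin{definition}[Support-constrained optimality]
Let $\Pi$ be the set of policies that vanish wherever $\beta$ does. Let $Q^*_\Pi$ be the unique fixed point of the $\gamma$-contraction
\[
Q\ \mapsto\ R+\gamma\,\E_{s'\sim P}\max_{\sigma\in\Pi}Q(s',\sigma).
\]
A policy $\pi\in\Pi$ is \emph{optimal at $s$} if it maximizes $Q^*_\Pi(s,\sigma)$ over $\sigma\in\Pi$. It is an optimal support-constrained policy $\pi^*_\Pi$ if it is optimal at every state. We call $s'$ a \emph{successor state} if $\gamma P(s'|s,a)>0$ for some $(s,a)$.
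\end{definition}

Tabular STR takes its temperature from the multiplier of a KL constraint. Its update formula presupposes that this multiplier is positive, and we need nothing else about it.

\begin{theorem}[Strict improvement]\label{thm:strict}
Let $\pi_1=\beta$, and obtain $\pi_{i+1}$ from $\pi_i$ by \eqref{eq:update} with $f=Q^{\pi_i}$ and any temperatures $\lambda_i(s)>0$.
\begin{enumerate}
\item[(a)] $Q^{\pi_{i+1}}\ge Q^{\pi_i}$. The inequality is strict at some pair, unless $Q^{\pi_i}=Q^*_\Pi$ and $\pi_i$ is optimal at every successor state.
\item[(b)] $V^{\pi_{i+1}}\ge V^{\pi_i}$. The inequality is strict at some state, unless $\pi_i$ is an optimal support-constrained policy.
\end{enumerate}
\end{theorem}

Part (a) is Theorem 4.6 of \citet{mao2023}, with its stopping condition spelled out. The function $Q^\pi$ does not depend on what $\pi$ does outside the successor states, so it cannot certify optimality there. Part (b) covers those states as well.

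\subsection{Improvement with an approximate $Q$}

From now on $\lambda=\Vmax/\alpha$, where $\alpha$ is the step size. The central step is a deterministic inequality, which holds however the policy and the critic were obtained.

\begin{proposition}[Improvement with an arbitrary critic]\label{prop:main}
Let $0<\alpha\le1$. For every policy $\pi$ and every $f$ with values in $[0,\Vmax]$, the update \eqref{eq:update} satisfies
\[
(1-\gamma)\bigl(\eta(\pi')-\eta(\pi)\bigr)\ge\frac{\Vmax}{\alpha}\,\E_{s\sim d^\pi}\KL(\pi'\|\pi)[s]-\alpha\,\|Q^\pi-f\|_{1,\rho^\pi}.
\]
\end{proposition}

To bound the last term we use the assumptions of \citet{mao2023}. They are needed only for the policy $\pi$ being evaluated.

\begin{assumption}[Approximate completeness]\label{asm:complete}
For each $h\in\Fcal$, some $g\in\Fcal$ satisfies $\|g-\Tcal^\pi h\|^2_{2,\rho^\beta}\le\ec$.
\end{assumption}

\begin{assumption}[Concentrability]\label{asm:conc}
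$\rho^\pi_t\le C\rho^\beta$ for all $t\ge0$.
\end{assumption}

For $K\ge1$ and $\delta\in(0,1)$ we also keep their constants:
\[
\egb=\frac{44\Vmax^2\log(|\Fcal|K/\delta)}{n}+20\,\ec,\qquad
\Delta_K=\frac{1-\gamma^K}{1-\gamma}\sqrt{C\egb}+\gamma^K\Vmax.
\]

\begin{lemma}[FQE error]\label{lem:fqe}
For any given policy $\pi$ satisfying Assumptions~\ref{asm:complete} and~\ref{asm:conc}, we have $\|Q^\pi-f_K\|_{1,\rho^\pi}\le\Delta_K$ with probability at least $1-\delta$.
\end{lemma}

Substituting the lemma into the proposition gives the main theorem.

\begin{theorem}[Safe improvement]\label{thm:safe}
Let $0<\alpha\le1$, and let $\pi_i$ be any given policy satisfying Assumptions~\ref{asm:complete} and~\ref{asm:conc}. Obtain $\pi_{i+1}$ by \eqref{eq:update} from its FQE critic $f_K$. With probability at least $1-\delta$,
\begin{equation}\label{eq:safe}
\eta(\pi_{i+1})-\eta(\pi_i)\ge\frac{\Vmax}{(1-\gamma)\alpha}\,\E_{s\sim d^{\pi_i}}\KL(\pi_{i+1}\|\pi_i)[s]-\frac{\alpha}{1-\gamma}\,\Delta_K.
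\end{equation}
\end{theorem}

Theorem 4.11 of \citet{mao2023} is the same inequality with the last term replaced by
\[
-\frac{2\alpha}{1-\gamma}\left(\frac{\gamma\,\epsilon^{\pi_{i+1}}}{1-\gamma}+\Delta_K\right).
\]
It follows from \eqref{eq:safe} because $\epsilon^{\pi_{i+1}}$ and $\Delta_K$ are nonnegative.

\begin{remark}[Step size]
The original theorem is announced for moderate $\alpha$ and proved for $\alpha\le0.48$, a range that ours contains. Some restriction is necessary (Appendix~\ref{app:alpha}).
\end{remark}

\begin{remark}[Meaning of the probability]
The original theorem inherits its probability from the FQE bound (their Theorem 4.9, our Lemma~\ref{lem:fqe}). In both papers, the proof of that bound is valid for a policy chosen independently of the sample used to evaluate it. Proposition~\ref{prop:main} has no such restriction, so \eqref{eq:safe} holds whenever the FQE bound does. Appendix~\ref{app:reuse} treats the reuse of one dataset across iterations.
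\end{remark}

\section{Conclusion}

Safe policy improvement for STR follows from two applications of $\log x\le x-1$ and a direct bound on the critic error. This route removes the comparison of state distributions from the proof and the corresponding penalty from the result. With an exact critic, identity \eqref{eq:identity} also gives strict improvement and identifies when it stops.

\appendix

\section{Related Works}\label{app:related}

\mypar{Logarithmic Lower Bounds.}
Bounding the return through the logarithm of a likelihood ratio goes back to expectation-maximization methods for RL \citep{dayan1997,kober2008}. \citet{leroux2016} applies $x\ge1+\log x$ to trajectory weights, and the state-action form \eqref{eq:minorant} is due to \citet{ghosh2020}. The first step in our proof of Proposition~\ref{prop:main} is a derivation of their inequality by this method. \citet{vaswani2022} maximize a logarithmic surrogate with step size at most $1-\gamma$ for rewards in $[0,1]$, which corresponds to our threshold $\alpha\le1$. \citet{vaswani2023} extend that approach to inexact critics. Those two works design the update to maximize the surrogate. Our addition is inequality \eqref{eq:state} below, which evaluates the surrogate at the exponential update and recovers the full KL gain. We are not aware of an earlier statement of Proposition~\ref{prop:main}.

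\mypar{Natural Policy Gradient.}
With an exact critic, \eqref{eq:update} is the softmax natural policy gradient step restricted to the support of $\beta$. Its monotonicity and convergence are well known \citep{agarwal2021,xiao2022,liu2024,nanda2026}. Identity \eqref{eq:identity} is also standard. For example, Proposition D.18 of the \citet{survey2026} combines it with the performance difference lemma and a uniform bound on the critic error. Our proof of Theorem~\ref{thm:strict} is the classical policy improvement argument together with the equality case of this identity.

\mypar{Fitted Evaluation.}
Error propagation under concentrability is classical \citep{munos2008}, and fast regression rates are usually obtained from Bernstein's inequality \citep{chen2019}. Our proof of Lemma~\ref{lem:fqe} is a compact version of these arguments, and we claim no new technique there.

\section{Proofs}\label{app:proofs}

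\subsection{Exact critic}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Write $\pi=\pi_i$ and $\pi'=\pi_{i+1}$. Since $w>0$ at every step, both have the support of $\beta$. By \eqref{eq:identity},
\[
G(s):=Q^\pi(s,\pi')-Q^\pi(s,\pi)=\lambda_i(s)\av{(w-1)\log w}\ge0.
\]
If $G(s)=0$, then $w(s,\cdot)=1$ on the support of $\beta(\cdot|s)$, so $Q^\pi(s,\cdot)$ is constant there. Hence
\begin{equation}\label{eq:greedy}
G(s)=0\quad\Longrightarrow\quad Q^\pi(s,\pi)=\max_{\sigma\in\Pi}Q^\pi(s,\sigma).
\end{equation}
Let $D=Q^{\pi'}-Q^\pi$ and $(PG)(s,a)=\E_{s'\sim P(\cdot|s,a)}G(s')$. Subtracting the two Bellman equations gives $D=\gamma PG+\gamma P^{\pi'}D$. Therefore
\[
D=\sum_{t\ge0}(\gamma P^{\pi'})^t\,\gamma PG\ge\gamma PG\ge0,
\qquad
V^{\pi'}-V^\pi=D(\cdot,\pi')+G\ge G\ge0.
\]
If $D=0$, then $G$ vanishes at every successor state. By \eqref{eq:greedy}, the Bellman equation for $Q^\pi$ is then the fixed-point equation for $Q^*_\Pi$. So $Q^\pi=Q^*_\Pi$, and $\pi$ is optimal wherever $G$ vanishes. This proves (a). If $V^{\pi'}=V^\pi$, then $G=0$ everywhere and hence $D=0$, which proves (b).
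\end{proof}

\subsection{Approximate critic}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The numerator and denominator of $w$ both lie in $[1,e^\alpha]$, so $|\log w|\le\alpha$.

\emph{Along trajectories.} Put $w_t=w(s_t,a_t)$. The law of $(s_0,a_0,\dots,s_t,a_t)$ under $\pi'$ has density $w_0\cdots w_t$ with respect to its law under $\pi$. Since $r_t\ge0$ and $x-1\ge\log x$,
\begin{align*}
\eta(\pi')-\eta(\pi)
&=\sum_{t\ge0}\gamma^t\,\E_\pi\bigl[r_t(w_0\cdots w_t-1)\bigr]
\ \ge\ \sum_{t\ge0}\sum_{j=0}^t\gamma^t\,\E_\pi[r_t\log w_j]\\
&=\sum_{j\ge0}\gamma^j\,\E_\pi\bigl[Q^\pi(s_j,a_j)\log w_j\bigr]
=\frac{\E_{\rho^\pi}[Q^\pi\log w]}{1-\gamma}.
\end{align*}
The double sum converges absolutely. To reach the second line we summed over $t\ge j$ and conditioned on $(s_j,a_j)$. This proves \eqref{eq:minorant}.

\emph{At one state.} Since $\alpha\le1$, we have $f\le\Vmax\le\lambda$. Use $x-1\ge\log x$ again, and expand with $\av{w-1}=0$ and \eqref{eq:identity}:
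\begin{equation}\label{eq:state}
0\le\av{(\lambda-f)(w-1-\log w)}=\av{f\log w}-\lambda\av{w\log w}.
\end{equation}
Thus $\av{f\log w}\ge\lambda\,\KL(\pi'\|\pi)[s]$. Inserting $Q^\pi\log w\ge f\log w-\alpha|Q^\pi-f|$ into \eqref{eq:minorant} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fqe}]
Rescale so that $\Vmax=1$, and write $\|\cdot\|=\|\cdot\|_{2,\rho^\beta}$.

\emph{Regression.} Fix $f,h\in\Fcal$ and take $g$ from Assumption~\ref{asm:complete}. Put $u=\|f-\Tcal^\pi h\|^2$ and $v=\|g-\Tcal^\pi h\|^2\le\ec$. For one transition, the target $y=R(s,a)+\gamma h(s',\pi)$ lies in $[0,1]$ and has conditional mean $\Tcal^\pi h(s,a)$. So $X=(g-y)^2-(f-y)^2=(g-f)(g+f-2y)$ satisfies
\[
|X|\le1,\qquad \E X=v-u,\qquad \E X^2\le4\|g-f\|^2\le8(u+v).
\]
Taylor's theorem and $e^{1/10}\le5/4$ give $e^{x/10}\le1+x/10+x^2/160$ for $|x|\le1$. Hence
\[
\E e^{X/10}\le1+\frac{v-u}{10}+\frac{u+v}{20}\le e^{-(u-3v)/20}.
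\]
If $f$ minimizes the empirical loss for these targets, then the $n$ independent copies of $X$ have a nonnegative sum. By Markov's inequality this has probability at most $e^{-n(u-3v)/20}$, which is at most $\delta/|\Fcal|^2$ when $u>\egb$. Take a union bound over the pairs $(f,h)$. With probability at least $1-\delta$, every residual $b_k=f_k-\Tcal^\pi f_{k-1}$ then satisfies $\|b_k\|^2\le\egb$.

\emph{Propagation.} Unrolling $f_k-Q^\pi=b_k+\gamma P^\pi(f_{k-1}-Q^\pi)$ gives
\[
f_K-Q^\pi=\sum_{j=0}^{K-1}\gamma^j(P^\pi)^jb_{K-j}+\gamma^K(P^\pi)^K(f_0-Q^\pi).
\]
The last term is at most $\gamma^K$ in absolute value. Following $\pi$ for $j$ steps from $\rho^\pi$ produces the law $\nu_j=(1-\gamma)\sum_t\gamma^t\rho^\pi_{t+j}$, and $\nu_j\le C\rho^\beta$ by Assumption~\ref{asm:conc}. By Jensen's inequality,
\[
\|(P^\pi)^jb_{K-j}\|_{1,\rho^\pi}\le\|b_{K-j}\|_{2,\nu_j}\le\sqrt{C\egb}.
\]
Summing over $j$ gives $\|f_K-Q^\pi\|_{1,\rho^\pi}\le\Delta_K$.
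\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Apply Proposition~\ref{prop:main} with $\pi=\pi_i$ and $f=f_K$ on the event of Lemma~\ref{lem:fqe}, and divide by $1-\gamma$.
\end{proof}

\section{Scope of the Statements and Extended Results}

The proofs above do not depend on this appendix.

\subsection{Large step sizes}\label{app:alpha}

For every $\alpha>0$, the middle expression in \eqref{eq:state} is at least $(\lambda-\Vmax)\KL(\pi\|\pi')[s]$. So Proposition~\ref{prop:main} holds for all $\alpha$ once the $d^\pi$-average of this quantity is added to its right side.

Without a correction, even the original inequality fails for large $\alpha$. Take one state, actions $\{0,1\}$, $\gamma=0$, $R=0$, $\Vmax=1$ and $K=1$. Let $\Fcal=\{f\}$ with $f(a)=a$, and let $\pi=\beta$ play action $1$ with probability $p=1/(1+e^\alpha)$. The assumptions hold for $\pi$ with $C=1$ and $\ec=p$. The updated policy is uniform, and all returns and advantages are zero. As $n\to\infty$, the original inequality becomes
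\[
0\ge\alpha^{-1}\log\cosh(\alpha/2)-2\alpha\sqrt{20p},
\]
whose right side tends to $1/2$ as $\alpha\to\infty$.

\subsection{Reusing the dataset}\label{app:reuse}

Suppose STR starts at $\beta$ and uses the same $\Dcal$ in every iteration. Then $\pi_i$ is determined by $i-1$ critics, so it belongs to a fixed set of at most $|\Fcal|^{i-1}$ policies. Apply Theorem~\ref{thm:safe} with $\delta/|\Fcal|^{i-1}$ to each member that satisfies the assumptions. This gives \eqref{eq:safe} at step $i$ with probability at least $1-\delta$, with $\log(|\Fcal|^iK/\delta)$ in place of $\log(|\Fcal|K/\delta)$.

We do not know whether this cost can be avoided for the actual STR iterates, and the original argument does not avoid it. Lemma B.7 of \citet{mao2023} is worded for all policies at once, but its union bound does not range over policies, and the simultaneous statement is false.

To see this, take $n^2$ states and actions $\{0,1\}$, with $d_0$, $\beta$ and all transitions uniform. Let $R=0$, $\gamma=1/2$, $\Vmax=1$ and $K=1$. Let $\Fcal$ consist of $f_0(s,a)=a$ and the constants $j/(2n)$ for $0\le j\le n$. Every policy satisfies the assumptions with $C=2$ and $\ec=n^{-2}$, so $\egb\to0$ as $n\to\infty$. Now let $\pi$ play action $1$ exactly at the next states that appear in $\Dcal$. Every regression target equals $1/2$, so $f_1=1/2$, while $\Tcal^\pi f_0\le1/(2n)$. The squared residual tends to $1/4$.

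\subsection{Convergence in the tabular setting}

If the temperatures in Theorem~\ref{thm:strict} are bounded above, then $Q^{\pi_i}\to Q^*_\Pi$. This includes positive multipliers of a KL constraint of radius $\epsilon$, because the constraint is then active and $\lambda_i(s)\epsilon\le G(s)\le\Vmax$.

Indeed, $Q^{\pi_i}$ and $V^{\pi_i}$ increase to limits satisfying $Q_\infty=R+\gamma PV_\infty$. The quantity $Q^{\pi_i}(s,a)-\lambda_i(s)\log w(s,a)$ does not depend on $a$. Averaging it under $\pi_{i+1}$ shows that it is at most $Q^{\pi_i}(s,\pi_{i+1})\le V_\infty(s)$. If a supported action had $Q_\infty(s,a)>V_\infty(s)$, its probability would therefore eventually grow by at least a fixed factor greater than $1$ at every step, which is impossible. Since $V^{\pi_i}(s)$ is an average of $Q^{\pi_i}(s,\cdot)$ over supported actions, it follows that $V_\infty(s)=\max_{\sigma\in\Pi}Q_\infty(s,\sigma)$. Hence $Q_\infty=Q^*_\Pi$.

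\end{document}
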